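\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ytrue}{y_{\mathrm{true}}}
\newcommand{\ybias}{y_{\mathrm{bias}}}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\Vio}{Vio}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\logit}{logit}

\title{Learning a Demographically Fair Bayes Classifier\\ under Unknown Log-Odds Label Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the label bias model of Jiang and Nachum, the log-odds of the true labels are shifted by an unknown linear combination of $K$ fairness constraint functions. Their guarantee requires the coefficients of this combination to be known and the labels to be smooth. We remove both requirements for demographic parity. Suppose that the labels are binary, and that their true Bayes classifier lies in a class of VC dimension $d$ and satisfies parity on $K$ groups of known sizes, which may overlap arbitrarily. If the coefficients have $\ell_1$ norm at most $R$ and the shift never exceeds $\Lambda$, then $O(R^4e^{\Lambda}(d+\log K)/\epsilon^2)$ biased examples suffice for expected excess error $\epsilon$ on the \emph{true} labels. The learner makes a number of calls linear in $K$ to a cost-sensitive classification oracle. It solves a convex--concave game in which the truth beats every other explanation of the data by at least that explanation's true excess error. A lower bound matches the sample size up to the factor $R^4$ when $\Lambda\ge4$, $\epsilon$ is small, and either $K\ge\epsilon^{-3}$ or $d\ge\log(1/\epsilon)$. We also give an extension, with a larger sample size, to multiclass and missing labels.
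\end{abstract}

\section{Introduction}

Training labels are often recorded by people or institutions that treat some groups less favorably than others. A classifier that fits such labels well may then be both unfair and wrong. One would like to use the knowledge that the truth is fair to recover the classifier that unbiased labels would have produced.

\citet{jiang} made this goal precise. Their labeler stays as close to the truth as possible, in KL divergence, while violating the fairness constraints by given amounts. The result is an exponential tilt of the true label probabilities, with one coefficient per constraint. If the coefficients are known, re-weighting the examples undoes the tilt, and for Lipschitz labels in $\mathbb{R}^D$ they obtain the rate $n^{-1/(4+2D)}$. In practice the coefficients are unknown. Their algorithm adjusts them until the trained classifier is fair, and this step has no guarantee. We show that it can stop at a perfectly fair classifier which reverses every correct decision.

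Later work proved that fairness-constrained training recovers the optimal classifier in related bias models \citep{blum,sharma}. Those results concern two disjoint groups and infinite data. They also need conditions on the bias parameters and a noise margin, or a substitute for one. Overlapping groups raise new difficulties. Parity on each group does not imply parity on intersections, so the problem does not split into cells. A grid over the coefficients has size exponential in $K$. Finally, the bias is linear only in the log-odds, which cannot be estimated from one label per point without further structure.

In this paper we show that a fair Bayes classifier from a VC class can nevertheless be learned, for any feature distribution and any true noise rates, without estimating either the log-odds or the bias. Call a pair consisting of a classifier and a candidate bias an \emph{explanation}. We construct an antisymmetric payoff, computable from one biased example, that compares two explanations. It has two properties. The true explanation beats any other in expectation by at least the other's excess error on the unobserved labels. Moreover, the payoff extends to a convex--concave function of mixtures of explanations. It therefore suffices to find a mixture that nothing beats by much, and this is a convex problem.

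For binary labels and known constraint functions, this gives excess error and parity violation $\epsilon$ from $O(R^4e^\Lambda(d+\log K)/\epsilon^2)$ examples and $O(KR^4e^{2\Lambda}/\epsilon^2)$ oracle calls. Here $R$ bounds the $\ell_1$ norm of the coefficients and $\Lambda$ bounds the shift. For $\Lambda\ge4$ and small $\epsilon$, every learner needs $\Omega(e^\Lambda(d+\log(1+K\epsilon^2))/\epsilon^2)$ examples in the worst case. Thus, for bounded $R$ and $\log K\le d$, biased labels cost only a constant factor over the usual $d/\epsilon^2$.

\section{Background}

This section fixes notation and the quantities that we wish to make small.

\subsection{True and Observed Labels}

Features $x\in\X$ have an unknown distribution $\mathcal{P}$. The functions $\ytrue,\ybias:\X\to[0,1]$ give the true and the observed probability of label $1$. We write $\ytrue(1|x)=\ytrue(x)$ and $\ytrue(0|x)=1-\ytrue(x)$, and likewise for $\ybias$. The learner sees $n$ independent pairs with $x_i\sim\mathcal{P}$ and $y_i\sim\mathrm{Bernoulli}(\ybias(x_i))$. We write $\E_n$ for the sample average and $\sigma(v)=1/(1+e^{-v})$. The letter $C$ denotes absolute constants.

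We are given a class $\Hc$ of classifiers $\X\to\{0,1\}$ with VC dimension at most $d$, where $d\ge1$, satisfying the usual measurability conditions. As in \citet{agarwal}, we access it through a \emph{cost-sensitive oracle}, which takes real numbers $\alpha_i$ and returns $h\in\Hc$ maximizing $\sum_i\alpha_ih(x_i)$.

\subsection{Notions of Error and Unfairness}

Let $c=(c_1,\dots,c_K)$ be known constraint functions $\X\to[-1,1]$. For a randomized classifier $h:\X\to[0,1]$, define
\[
\Exc(h)=\E\big[(2\ytrue-1)_+-(2\ytrue-1)h\big],
\qquad
\Vio(h)=\max_k\big|\E[c_kh]\big|.
\]
The first quantity is the error of $h$ on true labels minus the Bayes error. We call $h$ a \emph{Bayes classifier} if $\Exc(h)=0$, and \emph{fair} if $\Vio(h)=0$. Replacing $\E$ by $\E_n$ gives $\Vio_n$.

\noindent{\bf Demographic parity}: For a group with indicator $g_k$ and mass $Z_k$, take $c_k=g_k-Z_k$, or any nonzero multiple with values in $[-1,1]$. Section~\ref{sec:ext} treats unknown $Z_k$.

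\noindent{\bf Disparate impact}: The constraints are the same, but members of $\Hc$ may not read the groups. Our binary learner returns a mixture of members of $\Hc$, so it needs group membership only during training.

\section{Modeling What the Learner Knows}

Fix known bounds $1\le\Lambda\le R$. The candidate biases are
\[
\B=\{t_0+\lambda\cdot c:\ \|t_0\|_\infty+\|\lambda\|_1\le R\}.
\]
The known offset $t_0$ is zero except in the proof of Corollary~\ref{cor:soft}. The set $\B$ is the convex hull of a set $V$ of at most $2K$ known functions, corresponding to the vertices of the $\ell_1$ ball.

\begin{assumption}\label{ass:bias}
There is an unknown $t^*\in\B$ with $\|t^*\|_\infty\le\Lambda$ such that $\ybias(y|x)\propto\ytrue(y|x)\,e^{y\,t^*(x)}$.
\end{assumption}

Up to the sign and scale of $\lambda$, this is the form derived in Proposition~1 of \citet{jiang}. It does not determine the truth by itself, since a different bias and a different $\ytrue$ can produce the same data. Fairness supplies the missing information.

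\begin{assumption}\label{ass:fair}
The class $\Hc$ contains a fair Bayes classifier $h^*$.
\end{assumption}

This is the premise of \citet{blum}, without their noise model. Jiang and Nachum instead ask that $\ytrue$ itself be fair, a case covered by Corollary~\ref{cor:soft}. Even the two assumptions together need not determine $t^*$: when $\ytrue$ is bounded away from $1/2$, a small change of bias leaves the Bayes classifier intact. We therefore aim directly at $h^*$.

It is not enough to train until the output is fair.

\begin{proposition}\label{prop:fail}
For each $\delta\in(0,1/2)$ there is an instance with two groups that satisfies both assumptions for some $\Lambda,R$, has $\ytrue$ fair, and has the following property. On infinite data, Algorithm~1 of \citet{jiang} and fairness-constrained error minimization over $\Hc$ both return $1-h^*$, whose excess error is $1-2\delta$.
\end{proposition}

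\begin{proof}
Let $x=(z,g_1,g_2)$ with $z$ a uniform bit. Given $z=1$, let $(g_1,g_2)$ be $(1,1)$ with probability $1/3$ and $(0,0)$ otherwise. Given $z=0$, let it be uniform on $\{(1,0),(0,1),(0,0)\}$. Each $g_k$ is independent of $z$, so every function of $z$ is fair for $c_k=g_k-1/3$. Let $\Hc$ consist of the classifiers that depend only on $z$, and let $\ytrue=\delta+(1-2\delta)z$. Then $h^*=z$.

Take $t^*=\theta(c_1+c_2)$. As $\theta\to\infty$, $\ybias\to\one[g_1+g_2\ge1]$. Hence $\Pr(y=1|z=1)\to1/3$ and $\Pr(y=1|z=0)\to2/3$. For large $\theta$, the unweighted error minimizer is thus $1-z$, as is thresholded logistic regression on $z$. It is fair, so it solves the constrained problem. The re-weighting algorithm starts with uniform weights and moves its coefficients in proportion to the violations, so it never moves.
\end{proof}

\section{Learning the Unbiased Classifier}

We first construct the comparison between explanations (Section~\ref{sec:game}). We then find a mixture that nothing beats by much (Section~\ref{sec:solve}), and finally describe extensions (Section~\ref{sec:ext}).

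\subsection{Comparing Two Explanations}\label{sec:game}

Let $e_\Lambda(v)=e^v$ for $v\le\Lambda$ and $e_\Lambda(v)=e^\Lambda(1+v-\Lambda)$ for $v>\Lambda$. This function is convex and differentiable, with $0<e_\Lambda'\le\min\{e_\Lambda,e^\Lambda\}$. It is at most $Re^\Lambda$ on $[-R,R]$, and
\begin{equation}\label{eq:tangent}
e_\Lambda(v)\ge e^w(1+v-w)\qquad\text{for all $v$ and all $w\le\Lambda$.}
\end{equation}
Put $W_y(t)=1+e_\Lambda(-(2y-1)t)$. For $|t|\le\Lambda$, the pair $(W_0(t),W_1(t))$ is proportional to the weights of \citet{jiang}.

At a given point, an explanation specifies a decision $a\in\{0,1\}$ and a bias $t$. When the observed label is $y$, the payoff of $(a,t)$ against $(a',t')$ is
\begin{equation}\label{eq:payoff}
G_y(a,t;a',t')=\one[a=y\ne a']\,W_y(t')-\one[a'=y\ne a]\,W_y(t)+(t-t')\Maj(a,a',y),
\end{equation}
where $\Maj$ is the majority of three bits. When the decisions differ, the side contradicted by the label pays the weight prescribed by its own bias. The last term prevents a side from excusing its errors by claiming a convenient bias. Exchanging the sides changes the sign of the payoff.

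Let $\kappa=2e^\Lambda+6R$. Define $\omega(\rho)=2\rho-1$ for $\rho\ge1/2$, and $\omega(\rho)=\kappa(2\rho-1)$ for $\rho<1/2$.

\begin{lemma}\label{lem:point}
Suppose that Assumption~\ref{ass:bias} holds. Fix $x$, $a\in\{0,1\}$ and $|t'|\le R$. Put $t=t^*(x)$ and $\rho=\ytrue(a|x)$. Then $G_y(a,t;a,t')=a(t-t')$, and
\[
\E\big[G_y(a,t;1-a,t')\,\big|\,x\big]\ \ge\ a(t-t')+\omega(\rho).
\]
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, set $\tau=(2a-1)t$, $\tau'=(2a-1)t'$ and $u=\tau-\tau'$. The observed label equals $a$ with probability $r=\rho e^\tau/Z$, where $Z=\rho e^\tau+1-\rho$. Since $\Maj(a,1-a,y)=y$,
\begin{equation}\label{eq:phi}
G_y(a,t;1-a,t')-a(t-t')=\one[y=a]\big(1+e_\Lambda(-\tau')\big)-\one[y\ne a]\big(1+e^\tau+\tau-\tau'\big).
\end{equation}
The expectation of the right side is $I_1+I_2$, where
\[
I_1=r-(1-r)e^\tau=\frac{e^\tau(2\rho-1)}{Z},
\qquad
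I_2=r\,e_\Lambda(-\tau')-(1-r)(1+u).
\]

Suppose that $\rho\ge1/2$. Then $I_1=(r/\rho)(2\rho-1)\ge r(2\rho-1)$, so it suffices to show $I_2\ge(1-r)(2\rho-1)$. This is clear if $\rho=1$. Otherwise let $s=\logit\rho\ge0$ and apply \eqref{eq:tangent} with $w=-\tau-s$. Since $re^w=1-r$, we obtain $r\,e_\Lambda(-\tau')\ge(1-r)(1+u+s)$. Hence $I_2\ge(1-r)s$, and $s\ge\tanh(s/2)=2\rho-1$.

Suppose that $\rho<1/2$. Then $Z\ge1/2$, so $I_1\ge2e^\Lambda(2\rho-1)$. Applying \eqref{eq:tangent} with $w=-\tau$ and using $1+u\le3R$ gives $I_2\ge(2\rho-1)(1+u)/Z\ge6R(2\rho-1)$.
\end{proof}

The leftover term $a(t-t')$ is linear in the constraint functions, so it averages to zero when the decisions $a$ come from a fair classifier. This is why parity on intersections is not needed.

Now let a \emph{mixture} $\mu$ be a finitely supported distribution over $\Hc\times\B$. Its \emph{profile} at $x$ is $\xi_\mu(x)=(p_0,p_1,m_0,m_1)$, where
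\[
p_a=\Pr_{(h,t)\sim\mu}[h(x)=a],\qquad m_a=\E_{(h,t)\sim\mu}\big[t(x)\one[h(x)=a]\big].
\]
The profile is linear in $\mu$ and lies in the polytope $\Q=\{p_0,p_1\ge0,\ p_0+p_1=1,\ |m_a|\le Rp_a\}$. The classifier of $\mu$ is $h_\mu=p_1$. Its average bias is $t_\mu=m_0+m_1\in\B$. With the convention $0/0=0$, we extend the payoff to $\Q\times\Q$ by
\[
G_y(\xi,\xi')=\sum_{a,a'}p_a\,p'_{a'}\,G_y\big(a,\,m_a/p_a;\ a',\,m'_{a'}/p'_{a'}\big).
\]

\begin{theorem}\label{thm:pop}
Suppose that Assumptions~\ref{ass:bias} and~\ref{ass:fair} hold, and let $\xi^*$ be the profile of $(h^*,t^*)$. Then every mixture $\mu$ satisfies
\[
\E_{x\sim\mathcal{P},\,y\sim\ybias(x)}\big[G_y(\xi^*(x),\xi_\mu(x))\big]\ \ge\ \Exc(h_\mu).
\]
\end{theorem}

\begin{proof}
For later use, take any $h^\circ\in\Hc$ and let $\xi^\circ$ be the profile of $(h^\circ,t^*)$. Put $a=h^\circ(x)$ and $\rho=\ytrue(a|x)$, and let $p_{1-a}$ be the corresponding coordinate of $\xi_\mu(x)$. By Lemma~\ref{lem:point},
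\[
\E[G_y(\xi^\circ,\xi_\mu)\,|\,x]\ge a(t^*-t_\mu)+p_{1-a}\,\omega(\rho).
\]
We have $\E[p_{1-a}(2\rho-1)]=\Exc(h_\mu)-\Exc(h^\circ)$ and $\E(1-2\rho)_+=\Exc(h^\circ)$. Also $\omega(\rho)=2\rho-1-(\kappa-1)(1-2\rho)_+$, and $t^*-t_\mu=\lambda\cdot c$ with $\|\lambda\|_1\le2R$. Therefore
\begin{equation}\label{eq:pop}
\E\big[a(t^*-t_\mu)+p_{1-a}\,\omega(\rho)\big]\ge\Exc(h_\mu)-\kappa\Exc(h^\circ)-2R\Vio(h^\circ).
\end{equation}
Taking $h^\circ=h^*$ proves the theorem.
\end{proof}

Theorem~\ref{thm:pop} bounds an error on unobserved labels by a payoff on observed ones. We do not know $\xi^*$, but a mixture that loses little to every explanation loses little to this one.

\subsection{Solving the Game}\label{sec:solve}

On the sample, a profile is a point of $\Q^n$. We use the inner product $\langle\xi,\xi'\rangle=\frac1n\sum_i\xi_i\cdot\xi_i'$ and its norm. The diameter of $\Q^n$ is at most $D=3R$. To make the output fair as well as accurate, we add violation terms and play the game
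\[
\Gamma(\xi,\xi')=\frac1n\sum_{i=1}^nG_{y_i}(\xi_i,\xi_i')+\Vio_n(p_1')-\Vio_n(p_1).
\]

\begin{lemma}\label{lem:convex}
The function $\Gamma$ is antisymmetric. For each $\xi\in\Q^n$, the function $\Gamma(\xi,\cdot)$ is convex on $\Q^n$, and at every point it has an explicit subgradient of norm at most $L=8Re^\Lambda$.
\end{lemma}

Algorithm~\ref{alg} maintains a free profile $\zeta\in\Q^n$, which takes gradient steps against itself. A vector of prices $q$ ties it to the profiles that $\Hc$ can realize. For each $t\in V$, the quantity $\langle q,\xi_{(h,t)}\rangle$ is affine in $(h(x_i))_{i\le n}$, so a round takes at most $2K$ oracle calls. Projection onto $\Q^n$ is a problem of constant size for each example.

\begin{algorithm}[t]
\caption{Learning from labels with unknown bias.}
\label{alg}
\begin{algorithmic}
\STATE {\bf Inputs}: Sample $\{(x_i,y_i)\}_{i=1}^n$, constraints $c$, bounds $\Lambda,R$, number of rounds $T$, oracle for $\Hc$.
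\STATE Choose any $\zeta^1\in\Q^n$ and set $q^1=0$.
\FOR{$j=1,\dots,T$}
\STATE Find $(h^j,t^j)\in\Hc\times V$ whose profile $\xi^j$ maximizes $\langle q^j,\xi^j\rangle$.
\STATE Let $v^j$ be the subgradient of $\Gamma(\zeta^j,\cdot)$ at $\zeta^j$ given by Lemma~\ref{lem:convex}.
\STATE Let $\zeta^{j+1}$ be the projection of $\zeta^j-\frac{D}{2L\sqrt T}(v^j+q^j)$ onto $\Q^n$.
\STATE Let $q^{j+1}$ be the projection of $q^j+\frac{L}{D\sqrt T}(\zeta^j-\xi^j)$ onto $\{q:\|q\|\le L\}$.
\ENDFOR
\STATE {\bf Return} $\hat h=\frac1T\sum_jh^j$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:solve}
Let $\hat\mu$ be uniform over the pairs $(h^j,t^j)$. On every sample, every mixture $\mu$ satisfies $\Gamma(\xi_\mu,\xi_{\hat\mu})\le72R^2e^\Lambda/\sqrt T$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:solve}.

\subsection{Extension to Other Settings}\label{sec:ext}

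\noindent{\bf Unknown group sizes}: One may estimate the $Z_k$ from a second sample of size $n$ and run Algorithm~\ref{alg} with bounds $\Lambda+1$ and $R+1$. This adds $O(R\kappa\sqrt{\log(2K)/n})$ to the corresponding guarantee in Theorem~\ref{thm:rate} below (Appendix~\ref{app:rate}).

\noindent{\bf Multiclass and missing labels}: Let the true label lie in $[\ell]$, with $\ell\ge2$. Let the observed label have a distribution $\eta(x)$ on $[\ell]\cup\{\bot\}$, where $\bot$ means that the label is missing. Define
\[
\Exc(h)=\E\big[\max_y\ytrue(y|x)-\ytrue(h(x)|x)\big],\qquad
\Vio(h)=\max_{k,y}\big|\E\big[c_k\one[h=y]\big]\big|,
\]
where the expectations include any randomness of $h$. The oracle now maximizes $\sum_i\alpha_{i,h(x_i)}$ over a class $\Hc$ of maps $\X\to[\ell]$.

\begin{assumption}\label{ass:multi}
For $y\in[\ell]$ we have $\eta_y(x)\propto\ytrue(y|x)e^{\lambda_y^*\cdot c(x)}$, with $\sum_y\|\lambda_y^*\|_1\le R$. The function $\eta_\bot(x)$ is arbitrary, subject to $\eta_\bot\le1-\nu$ for a known $\nu>0$. The class $\Hc$ contains $h^*$ with $\Exc(h^*)=\Vio(h^*)=0$, and each class $\{\one[h=y]:h\in\Hc\}$ has VC dimension at most $d$.
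\end{assumption}

Appendix~\ref{app:multi} gives a boosting procedure for this setting, based on the same tangent inequality.

\section{Theoretical Analysis}

We now state the finite-sample guarantees, whose proofs are in the Appendix. The first does not need Assumption~\ref{ass:fair}, and it bounds the cost of departing from that assumption.

\begin{theorem}[Rates with Unknown Bias]\label{thm:rate}
Suppose that Assumption~\ref{ass:bias} holds. For every $\mathcal{P}$, every $\ytrue$ and every $h^\circ\in\Hc$, the output of Algorithm~\ref{alg} satisfies
\[
\E\big[\Exc(\hat h)+\Vio(\hat h)\big]\le\kappa\Exc(h^\circ)+3R\Vio(h^\circ)+CR^2\sqrt{\frac{e^\Lambda(d+\log K)}{n}}+\frac{72R^2e^\Lambda}{\sqrt T}.
\]
In particular, if Assumption~\ref{ass:fair} also holds, then $O(R^4e^\Lambda(d+\log K)/\epsilon^2)$ examples and $O(KR^4e^{2\Lambda}/\epsilon^2)$ oracle calls make the left side at most $\epsilon$.
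\end{theorem}

Only the largest shift at a single point appears in the exponent, and the total size of the coefficients enters polynomially. No lower bound on the masses of groups or intersections is needed, and the constraints may be linearly dependent. If $|2\ytrue-1|\ge\gamma$ everywhere, the last conclusion implies that $\hat h$ disagrees with $h^*$ with probability at most $\epsilon/\gamma$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d,K\ge1$, $R\ge\Lambda\ge4$ and $0<\epsilon\le10^{-4}$. There are a distribution $\mathcal{P}$, $K$ demographic parity constraints and a class $\Hc$ of VC dimension $d$ with the following property. Any learner, even one that knows $\mathcal{P}$, which achieves $\E\Exc(\hat h)\le\epsilon$ whenever Assumptions~\ref{ass:bias} and~\ref{ass:fair} hold must use
\[
n\ \ge\ \frac{e^\Lambda\big(d+\log(1+K\epsilon^2)\big)}{C\epsilon^2}.
\]
\end{theorem}

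When $K\ge\epsilon^{-3}$ or $d\ge\log(1/\epsilon)$, the two bounds differ by a factor $O(R^4)$. The term in $K$ is needed even to choose between the two constant classifiers, which are exactly fair. It therefore comes from the unknown bias and not from checking the constraints.

We next return to the original premise of \citet{jiang}, under which the label function itself is fair and is the object to be recovered.

\begin{corollary}[Recovering the Label Function]\label{cor:soft}
Suppose that Assumption~\ref{ass:bias} holds and that $\E[c_k]=\E[c_k\ytrue]=0$ for all $k$. Suppose that $\ytrue$ lies in a class $\mathcal{F}$ of functions $\X\to[\alpha,1-\alpha]$, with $0<\alpha<1/2$, whose subgraph class $\{(x,v)\mapsto\one[f(x)\ge v]:f\in\mathcal{F}\}$ has VC dimension at most $d$. With $O(Kn)$ calls to an oracle for the subgraph class, one obtains $\hat f$ with
\[
\E\Big[\|\hat f-\ytrue\|_{L_2(\mathcal{P})}^2+\Vio(\hat f)\Big]\le C_{R,\alpha}\sqrt{(d+\log K)/n},
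\]
where $C_{R,\alpha}$ depends only on $R$ and $\alpha$.
\end{corollary}

\begin{theorem}[Multiclass and Missing Labels]\label{thm:multi}
Suppose that Assumption~\ref{ass:multi} holds. For some $B=\mathrm{poly}(\ell,e^R,1/\nu)$, there is a learner that attains $\E[\Exc(\hat h)+\Vio(\hat h)]\le\epsilon$ in $\lceil B\log(\ell K)/\epsilon^2\rceil$ rounds. Each round uses $2\ell K$ oracle calls and $\lceil B(d+\log(\ell K))/\epsilon^2\rceil$ fresh examples. The output is randomized, need not be a mixture over $\Hc$, and reads $c(x)$ at prediction time.
\end{theorem}

We do not claim that the rates in these last two results are optimal.

\section{Related Work}

Earlier work relates to ours through the bias model, through the goal of recovery, and through technique.

{\bf Re-weighting and log-odds shifts}: The model and the weights are due to \citet{jiang}. \citet{maity} study linear shifts of the log-odds in transfer learning. They estimate the shift from labeled target examples and an estimate of the source regression function, neither of which we have. \citet{scott} shows that classification under one constraint on the positive prediction rate is immune to a common monotone distortion of the label probabilities.

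{\bf Recovery through fairness constraints}: \citet{blum} show that training under equal opportunity recovers the Bayes classifier for two groups with a constant noise rate, within a range of bias parameters. \citet{sharma} extend this to Massart noise, to classifiers that may abstain, and to robust optimal classifiers, and they also treat demographic parity. Both give population statements. Their bias models include label flips and the removal of examples, so they neither contain ours nor are contained in it. Proposition~\ref{prop:fail} shows that parity-constrained training does not suffice in ours.

{\bf Oracle-efficient fair learning}: \citet{agarwal} reduce fair classification to cost-sensitive classification through a Lagrangian game. \citet{okoroafor} attains near-optimal sample complexity for multi-group learning with an oracle. Both measure error against the observed labels. Our proof of Theorem~\ref{thm:multi} follows the multiaccuracy boosting template \citep{hebert,kim}, which \citet{hu} connect to constrained prediction. Our addition there is a family of tests that is affine in the unknown coefficients.

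{\bf Estimation by pairwise tests}: Selecting a candidate that loses to no other is a classical idea in robust estimation \citep{birge,baraud}. Our contribution is the particular test \eqref{eq:payoff}, which tolerates arbitrary true noise rates and leads to a convex problem. The device of tying a free iterate to a linear oracle through prices comes from projection-free optimization \citep{asgari}.

\section{Conclusion}

For binary labels and demographic parity, a fair Bayes classifier in a VC class can be learned under an unknown bounded log-odds bias against overlapping groups. For fixed $R$, a cost-sensitive oracle attains the optimal order of sample size in the regimes described after Theorem~\ref{thm:lower}. Two features of the original proposal are not covered. Our oracle receives costs of either sign, so our method is not a pure re-weighting of the observed labels. Our constraint functions must also be known, which excludes equal opportunity and equalized odds with respect to the true labels.

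\appendix
\section*{Appendix}

\section{Proofs of Lemma~\ref{lem:convex} and Proposition~\ref{prop:solve}}\label{app:solve}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Antisymmetry is inherited from \eqref{eq:payoff}. Since $W_y$ is convex, for $|m|\le Rp$ we have
\[
\Psi_y(p,m):=p\,W_y(m/p)=\max_{|s|\le R}\Big\{p\big(W_y(s)-sW_y'(s)\big)+m\,W_y'(s)\Big\},
\]
with the maximum attained at $s=m/p$. Expanding the definition of the payoff gives
\[
G_y(\xi,\xi')=p_y\Psi_y(p'_{1-y},m'_{1-y})-p'_y\Psi_y(p_{1-y},m_{1-y})+\sum_{a,a'}\Maj(a,a',y)\,(m_ap'_{a'}-p_am'_{a'}).
\]
As a function of $\xi'$, the first term is a maximum of linear functions and the others are linear. The term $\Vio_n(p_1')$ is also a maximum of linear functions. This proves convexity, and the maximizing pieces give a subgradient.

On $[-R,R]$ we have $|W_y|\le2Re^\Lambda$ and $|W_y'|\le e^\Lambda$. The three displayed terms thus contribute at most $4Re^\Lambda$, $2Re^\Lambda$ and $2R+2$ to the norm of the subgradient, and $\Vio_n$ contributes at most $1$. The total is at most $6Re^\Lambda+5R\le L$, because $\Lambda\ge1$.
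\end{proof}

We use the standard guarantee for projected online gradient steps \citep{zinkevich}. If the gradients have norm at most $L_0$ and the comparator is within distance $D_0$ of the starting point, then step size $D_0/(L_0\sqrt T)$ gives regret at most $D_0L_0\sqrt T$, for every sequence of gradients.

\begin{proof}[Proof of Proposition~\ref{prop:solve}]
Let $\xi=\xi_\mu$ and $\|q\|\le L$. The two regret bounds give
\[
\sum_j\langle v^j+q^j,\zeta^j-\xi\rangle\le2LD\sqrt T,
\qquad
\sum_j\langle q-q^j,\zeta^j-\xi^j\rangle\le LD\sqrt T.
\]
For fixed $h$, the profile of $(h,t)$ is affine in $t$. So $\xi$ is a convex combination of profiles from $\Hc\times V$, and $\sum_j\langle q^j,\xi-\xi^j\rangle\le0$. When we add the three inequalities, the terms in $q^j$ cancel. Divide by $T$ and maximize over $q$. With bars denoting averages over rounds, we get
\[
\frac1T\sum_j\langle v^j,\zeta^j-\xi\rangle+L\|\bar\zeta-\bar\xi\|\le\frac{3LD}{\sqrt T}.
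\]
Since $\Gamma(\zeta^j,\zeta^j)=0$, the subgradient inequality gives $\Gamma(\xi,\zeta^j)=-\Gamma(\zeta^j,\xi)\le\langle v^j,\zeta^j-\xi\rangle$. The function $\Gamma(\xi,\cdot)$ is convex and $L$-Lipschitz, so
\[
\Gamma(\xi,\bar\xi)\le\frac1T\sum_j\Gamma(\xi,\zeta^j)+L\|\bar\zeta-\bar\xi\|\le\frac{3LD}{\sqrt T}.
\]
Finally, $\bar\xi=\xi_{\hat\mu}$ and $3LD=72R^2e^\Lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Let $\varepsilon_i$ and $\varepsilon_{ik}$ be independent uniform signs. We use the following contraction inequality of \citet{maurer}. If real functions $f_i$ and Euclidean vector functions $\Phi_i$ satisfy $|f_i(\mu)-f_i(\mu')|\le\|\Phi_i(\mu)-\Phi_i(\mu')\|_2$ for all $\mu,\mu'$, then
\begin{equation}\label{eq:maurer}
\E\sup_\mu\sum_i\varepsilon_if_i(\mu)\le\sqrt2\,\E\sup_\mu\sum_{i,k}\varepsilon_{ik}\Phi_i(\mu)_k.
\end{equation}

\begin{lemma}\label{lem:rad}
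Fix $x_1,\dots,x_n$ and a set $\mathcal{A}$ of $M$ vectors in $\mathbb{R}^n$, each of Euclidean norm at most $S$. Then
\[
\E\max_{\alpha\in\mathcal{A}}\sup_{h\in\Hc}\Big|\sum_i\varepsilon_i\alpha_ih(x_i)\Big|\le CS\sqrt{d+\log M}.
\]
The same holds with $1-h$ in place of $h$.
\end{lemma}

\begin{proof}
For one $\alpha\ne0$, the process is sub-Gaussian for the metric $\|\alpha\|_2\|h-h'\|_{L_2(\pi)}$, where $\pi(x_i)\propto\alpha_i^2$. For every probability measure $\pi$, the covering number of $\Hc$ in $L_2(\pi)$ at scale $\delta\le1$ is at most $(C/\delta)^{Cd}$. Dudley's entropy integral therefore bounds the expected supremum by $CS\sqrt d$ \citep[Theorem~2.6.7 and Corollary~2.2.8]{vw}. Changing $\varepsilon_i$ changes the supremum by at most $2|\alpha_i|$, so the supremum is sub-Gaussian about its mean with variance proxy $S^2$. The maximum over $\mathcal{A}$ thus adds at most $S\sqrt{2\log M}$. Complementation preserves VC dimension.
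\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The left side is at most $2$, so we may assume $\kappa\Exc(h^\circ)\le2$. Put $a=h^\circ(x)$, and define $\rho,\tau,r,I_1,I_2$ as in Lemma~\ref{lem:point}. Let $\xi^\circ$ be the profile of $(h^\circ,t^*)$.

\emph{Step 1: a truncated payoff.} Bounding the payoff by its largest value would cost $e^{2\Lambda}$ in the sample size. We need only a lower bound on its sample mean, so we may truncate it in the analysis. Let $J(x)=\min\{Re^\Lambda,4R/r\}$, with $4R/0=\infty$. For $|\tau'|\le R$ define
\[
\phi(\tau')=\one[y=a]\big(1+\min\{e_\Lambda(-\tau'),J\}\big)-\one[y\ne a]\big(1+e^\tau+\tau-\tau'\big).
\]
This is at most the right side of \eqref{eq:phi}. We claim that $\E[\phi(\tau')|x]\ge\omega(\rho)$ still holds. If the truncation is inactive, this is Lemma~\ref{lem:point}. Otherwise $J<Re^\Lambda$, so $rJ=4R$. Then $I_2$ is replaced by a quantity of at least $4R-3R\ge1$, which is at least both lower bounds on $I_2$ used in that proof.

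For a mixture with profile $(p_0,p_1,m_0,m_1)$ at $x$, put
\[
F_\mu(x,y)=a\,(t^*-m_0-m_1)+p_{1-a}\,\phi\big((2a-1)m_{1-a}/p_{1-a}\big).
\]
Then $F_\mu\le G_y(\xi^\circ,\xi_\mu)$ pointwise. By the claim and \eqref{eq:pop},
\[
\E F_\mu\ge\Exc(h_\mu)-\kappa\Exc(h^\circ)-2R\Vio(h^\circ).
\]
By Proposition~\ref{prop:solve}, $\E_nF_{\hat\mu}+\Vio_n(\hat h)-\Vio_n(h^\circ)\le72R^2e^\Lambda/\sqrt T$. Together these give
\begin{equation}\label{eq:decomp}
\begin{split}
\Exc(\hat h)+\Vio(\hat h)\le{}&\kappa\Exc(h^\circ)+3R\Vio(h^\circ)+\frac{72R^2e^\Lambda}{\sqrt T}\\
&+\sup_\mu(\E-\E_n)F_\mu+2\sup_{h\in\Hc,\,k}\big|(\E-\E_n)[c_kh]\big|.
\end{split}
\end{equation}
By symmetrization and Lemma~\ref{lem:rad}, the last term has expectation at most $C\sqrt{(d+\log K)/n}$.

\emph{Step 2: an envelope.} Let $A(x,y)=3R+\one[y=a]J+\one[y\ne a]e^\tau$. On $[-R,R]$ we have $|\phi|\le A$. The function $\phi$ is also $A$-Lipschitz there, because $e_\Lambda'\le e_\Lambda$. By the definition of $J$, we have $rJ^2\le4R^2e^\Lambda$. The bounds on $I_1$ give
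\[
(1-r)e^\tau=r-I_1\le1+2e^\Lambda(1-2\rho)_+.
\]
Hence $\E[(1-r)e^{2\tau}]\le e^\Lambda(1+2e^\Lambda\Exc(h^\circ))\le3e^\Lambda$. It follows that $\E A^2\le CR^2e^\Lambda$.

\emph{Step 3: contraction.} For $p,p'\ge0$ and $s,s'\in[-R,R]$ we have $p'|s-s'|\le|ps-p's'|+R|p-p'|$. Thus
\[
|p\phi(s)-p'\phi(s')|\le A|p-p'|+Ap'|s-s'|\le2RA\,|p-p'|+A\,|ps-p's'|.
\]
The remaining part of $F_\mu$ is $\sqrt2$-Lipschitz in $(m_0,m_1)$. So \eqref{eq:maurer} applies, conditionally on the sample, with
\[
f_i(\mu)=F_\mu(x_i,y_i),\qquad\Phi_i(\mu)=3A(x_i,y_i)\,\big(2Rp_1(x_i),\,m_0(x_i),\,m_1(x_i)\big).
\]
The sum on its right side is linear in the profile, so the supremum may be taken over $(h,t)\in\Hc\times V$. For such a pair, the three coordinates are $3A$ times $2Rh$, $t(1-h)$ and $th$. Apply Lemma~\ref{lem:rad} to each coordinate, with $M\le2K$ and $S=6R(\sum_iA(x_i,y_i)^2)^{1/2}$. Symmetrization and Jensen's inequality give
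\[
\E\sup_\mu(\E-\E_n)F_\mu\le CR\sqrt{\frac{\E[A^2](d+\log K)}n}\le CR^2\sqrt{\frac{e^\Lambda(d+\log K)}n}.
\]
Substituting into \eqref{eq:decomp} finishes the proof.
\end{proof}

\noindent{\bf Unknown group sizes.} Let $c_k=g_k-Z_k$ and $t^*=\lambda^*\cdot c$. Let $\hat c_k=g_k-\hat Z_k$ use the frequencies in the second sample, and put $\delta=\max_k|\hat Z_k-Z_k|$. Then $\E\delta\le C\sqrt{\log(2K)/n}$. Condition on the second sample. If $R\delta>1$, then $\Exc+\Vio\le2\le2R\delta$. Otherwise, let $y^\circ$ be the label function whose tilt by $\lambda^*\cdot\hat c$ is $\ybias$. Assumption~\ref{ass:bias} holds for $(y^\circ,\hat c)$ with bounds $\Lambda+1$ and $R+1$, and $|y^\circ-\ytrue|\le R\delta/4$. Passing between the two instances changes every excess error by at most $R\delta/2$ and every violation by at most $\delta$. Theorem~\ref{thm:rate} for $(y^\circ,\hat c)$ therefore gives the additional term $O(R\kappa\,\E\delta)$ claimed in Section~\ref{sec:ext}.

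\section{Proof of Theorem~\ref{thm:lower}}

We use Assouad's method and the $\chi^2$ method for mixtures; see \citet{tsybakov}. Let $N=\lfloor(K-1)/2\rfloor$, and let $x=(i,s_0,\dots,s_N)$ be uniform on $[d]\times\{\pm1\}^{N+1}$. The constraints are $s_0$ together with $s_k$ and $s_0s_k$ for $1\le k\le N$, with $s_0$ repeated if $K$ is even. Each equals $2g-1$ for a group of mass $1/2$. Let $\Hc$ consist of all classifiers that depend only on $i$. All of them are fair. We prove the two terms of the bound separately.

\emph{The term in $d$.} Let $\gamma=10\epsilon$ and $t^*=\Lambda s_0$. For $b\in\{\pm1\}^d$ let $\ytrue=\sigma(\gamma b_i)$. The KL divergence between Bernoulli distributions with log-odds $v$ and $v'$ is at most $\frac12(v-v')^2$ times the maximum of $\sigma'$ between them. So the sample distributions of two sign vectors differing in one place have divergence at most $2n\gamma^2e^{1-\Lambda}/d$. If this is at most $1/2$, their total variation distance is at most $1/2$ by Pinsker's inequality. On average over $b$, the learner then disagrees with $h^*$ with probability at least $1/4$. Its expected excess error is at least $\tanh(\gamma/2)/4>\epsilon$. Hence $n\ge de^{\Lambda-1}/(400\epsilon^2)$.

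\emph{The term in $K$.} If $K\epsilon^2<1$, the first term suffices. Otherwise set
\[
m=\Big\lfloor\frac1{5000\epsilon}\Big\rfloor\ge\frac1{10^4\epsilon},\qquad
M=\Big\lfloor\frac Nm\Big\rfloor\ge\frac K{8m},\qquad
\gamma=\frac1{200m},\qquad\theta=\Lambda-1.
\]
Note that $M/(2m)\ge K/(16m^2)\ge1+K\epsilon^2$. Take $m$ disjoint blocks of $M$ indices from $[N]$. Let $S$ contain one uniformly chosen index from each block, and put $\psi_S=\frac1m\sum_{k\in S}s_k$.

In instance $S$, the bias is
\[
t^*=\theta s_0+\frac1{2m}\sum_{k\in S}(s_k+s_0s_k)=\theta s_0+\one[s_0=1]\,\psi_S,
\]
whose coefficients have $\ell_1$ norm $\Lambda$. Let $\ytrue=\sigma(\gamma)$ where $s_0=1$, and $\ytrue=1/2$ elsewhere. The constant $1$ is a Bayes classifier. Where $s_0=1$, label $0$ is observed with probability $\pi_S=\sigma(-\theta-\gamma-\psi_S)$. The mean $\pi$ of $\pi_S$ does not depend on $S$.

On the interval $[-\theta-2,-\theta+1]\subset(-\infty,-2]$ we have
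\[
\tfrac12e^{-\theta-2}\le\sigma''\le\sigma'\le e^{1-\theta},
\]
since $\sigma'(v)=e^v\sigma(-v)^2$ and $\sigma''=\sigma'(1-2\sigma)$. As $\E\psi_S=0$ and $\E\psi_S^2=1/m$, Taylor's theorem gives
\[
\pi\ge\sigma(-\theta-\gamma)+\frac{e^{-\theta-2}}{4m}\ge\sigma(-\theta-\gamma)+2\gamma e^{1-\theta}\ge\sigma(-\theta+\gamma).
\]
So $\pi=\sigma(-\theta+\gamma')$ for some $\gamma'\ge\gamma$. The point $-\theta+\gamma'$ lies in the same interval, so $\pi(1-\pi)\ge e^{-\theta-2}/2$.

In the null instance, let $t^*=\theta s_0$. Let $\ytrue=\sigma(-\gamma')$ where $s_0=1$, and $\ytrue=1/2$ elsewhere. Now the constant $0$ is a Bayes classifier. Where $s_0=1$, label $0$ is observed with the constant probability $\pi$. Where $s_0=-1$, all instances agree.

Let $S'$ be an independent copy of $S$, and let $j=|S\cap S'|\sim\mathrm{Binomial}(m,1/M)$. Fix $S$ and $S'$. Given the $j$ shared bits, $\pi_S$ and $\pi_{S'}$ are independent and have the same conditional mean. Flipping a shared bit changes this mean by at most $2e^{1-\theta}/m$. By the Efron--Stein inequality, $\mathrm{Cov}(\pi_S,\pi_{S'})\le je^{2-2\theta}/m^2$. Under the null, the expected product of the two one-example likelihood ratios is therefore
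\[
1+\frac{\mathrm{Cov}(\pi_S,\pi_{S'})}{2\pi(1-\pi)}\le1+\frac{je^{4-\theta}}{m^2}.
\]
Put $\beta=ne^{4-\theta}/m^2$. The $\chi^2$ divergence of the mixture over $S$ from the null, for samples of size $n$, satisfies
\[
1+\chi^2\le\E e^{\beta j}\le\exp(me^\beta/M).
\]
If $e^\beta\le M/(2m)$, then $\chi^2<1$ and the total variation distance is at most $1/2$.

Let $\bar h=\E_x[\hat h(x)\,|\,s_0=1]$. The excess error is $\frac12\tanh(\gamma/2)(1-\bar h)$ in instance $S$, and at least $\frac12\tanh(\gamma/2)\bar h$ in the null. So some instance has expected excess error at least $\tanh(\gamma/2)/8\ge\gamma/20>\epsilon$. A successful learner must thus have $\beta\ge\log(1+K\epsilon^2)$, that is, $n\ge m^2e^{\Lambda-5}\log(1+K\epsilon^2)$. \qed

\section{Proof of Corollary~\ref{cor:soft}}

Append to each $x$ an independent $v$, uniform on $[\alpha,1-\alpha]$, and put
\[
y'(x,v)=\sigma(\logit\ytrue(x)-\logit v),\qquad t_0(x,v)=\logit v.
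\]
The observed labels are the tilt of $y'$ by $t_0+t^*$. So Assumption~\ref{ass:bias} holds for $y'$, with $\Lambda$ and $R$ each increased by $\log(1/\alpha)$. The subgraph $h^*=\one[\ytrue(x)\ge v]$ is a Bayes classifier for $y'$. It is fair, since $\E[c_kh^*]=\E[c_k(\ytrue-\alpha)]/(1-2\alpha)=0$.

Run Algorithm~\ref{alg} with $T=n$, and set $\hat f(x)=\alpha+\int_\alpha^{1-\alpha}\hat h(x,v)\,dv$. Then $\Vio(\hat f)=(1-2\alpha)\Vio(\hat h)$. Fix $x$ and let $\Delta=\int|\hat h-h^*|\,dv\ge|\hat f(x)-\ytrue(x)|$. We have $|2y'-1|\ge|\ytrue(x)-v|$ and $|\hat h-h^*|\le1$. Hence
\[
\int|2y'-1|\,|\hat h-h^*|\,dv\ge\int_{-\Delta/2}^{\Delta/2}|w|\,dw=\Delta^2/4.
\]
The density of $v$ is at least $1$, so $\|\hat f-\ytrue\|_{L_2(\mathcal{P})}^2$ is at most four times the excess error of $\hat h$ for $y'$. Theorem~\ref{thm:rate} now gives the result. \qed

\section{Proof of Theorem~\ref{thm:multi}}

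Let $R'=R+1$. Let $\mathcal{L}$ be the entrywise $\ell_1$ ball of radius $R'$ in $\mathbb{R}^{\ell\times K}$. For $\lambda\in\mathcal{L}$ write $t_y=\lambda_y\cdot c(x)$, so that $|t_y-t_{y'}|\le R'$ for all $y,y'$. Let $\mathcal{S}$ be the set of distributions $p$ on $[\ell]\cup\{\bot\}$ with $p_\bot\le1-\nu$. Inner products in this section are Euclidean.

\emph{The tests.} In round $j$, the learner holds a function $p^j:\X\to\mathcal{S}$, initially constant, and coefficients $\lambda^j\in\mathcal{L}$ with biases $t^j$. Its classifier $h^j(x)$ maximizes $p_y^j(x)e^{-t_y^j(x)}$ over $y\in[\ell]$. For $(h,\lambda)\in\Hc\times\mathcal{L}$, put $a=h(x)$, $b=h^j(x)$ and $u=(t_a-t_b)-(t_a^j-t_b^j)$. Define a vector $A^j_{h,\lambda}(x)$, indexed by observed labels, by
\[
A^j_{h,\lambda}(x)_y=\frac{\one[y=a]\,e^{t_b^j-t_a^j}-\one[y=b]\,(1+u)}{p_b^j}.
\]
It is affine in $\lambda$. The choice of $b$ gives $p_b^j\ge\nu e^{-R'}/\ell$, so its norm is at most $U=3\ell e^{2R'}/\nu$. Its score is
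\[
S^j(h,\lambda)=\E\big[A^j_{h,\lambda}(x)_y-\langle p^j(x),A^j_{h,\lambda}(x)\rangle\big]=\E_x\langle\eta-p^j,A^j_{h,\lambda}\rangle.
\]
Let $\Delta^j_{y,k}=\E[c_k\one[h^j=y]]$.

\emph{The procedure.} In each round, draw $n_0$ fresh examples. Maximize the empirical score over $\Hc$ and the $2\ell K$ vertices of $\mathcal{L}$, with one oracle call per vertex. Call the chosen test $A^j$. Let $p^{j+1}(x)$ be the projection of $p^j(x)+\frac{\sqrt2}{U\sqrt T}A^j(x)$ onto $\mathcal{S}$. This function can be evaluated at a new point by replaying the updates.

Choose the $\lambda^j$ as weighted averages of the vertices, using exponential weights with gains $\lambda\mapsto\langle\lambda,\hat\Delta^j\rangle$, where $\hat\Delta^j$ is the empirical version of $\Delta^j$. The gains lie in $[-R',R']$, so the regret is at most $CR'\sqrt{T\log(\ell K)}$ \citep{cbl}. Return the uniform mixture $\hat h$ of $h^1,\dots,h^T$.

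\emph{The truth has a large score.} Take $(h,\lambda)=(h^*,\lambda^*)$, call its test $A$, and write $\rho_y=\ytrue(y|x)$. The choice of $b$ gives $p_a^je^{t_b^j-t_a^j}\le p_b^j$, so $\langle p^j,A\rangle\le-u$. Write $\eta_y=Z\rho_ye^{t_y^*}$ for $y\in[\ell]$. Since $\eta_\bot\le1-\nu$, we have $Ze^{t_a^*}\ge\nu e^{-R'}$. Using $1+u\le e^u$ and $\rho_a\ge\rho_b$,
\[
\langle\eta,A\rangle=\frac{Ze^{t_b^*}}{p_b^j}\big(\rho_ae^u-\rho_b(1+u)\big)\ge\frac{Ze^{t_a^*}e^{t_b^j-t_a^j}}{p_b^j}(\rho_a-\rho_b)\ge\nu e^{-2R'}(\rho_a-\rho_b).
\]
Fairness of $h^*$ gives $\E[t_a^*-t_a^j]=0$, so $\E u=\langle\lambda^j-\lambda^*,\Delta^j\rangle$. Therefore
\begin{equation}\label{eq:multi}
S^j(h^*,\lambda^*)\ge\nu e^{-2R'}\Exc(h^j)+\langle\lambda^j-\lambda^*,\Delta^j\rangle.
\end{equation}

\emph{The scores are small on average.} Since $\eta(x)\in\mathcal{S}$, the gradient regret bound gives $\sum_j\langle\eta(x)-p^j(x),A^j(x)\rangle\le U\sqrt{2T}$ at every $x$. So the chosen tests have average score at most $U\sqrt{2/T}$.

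For a fixed vertex, the function inside the score has the form $\sum_a\one[h(x)=a]f_a(x,y)$, where $|f_a|\le2U$ and $f_a$ is fixed before the round's sample is drawn. By symmetrization and Lemma~\ref{lem:rad}, the expected uniform error of the empirical scores is at most $C\ell U\sqrt{(d+\log(\ell K))/n_0}$. Scores are affine in $\lambda$, so $S^j(h^*,\lambda^*)$ is at most the best score at a vertex. Hence
\[
\E\,\frac1T\sum_jS^j(h^*,\lambda^*)\le U\sqrt{\frac2T}+C\ell U\sqrt{\frac{d+\log(\ell K)}{n_0}}.
\]

\emph{The coefficient term.} Let $\bar\Delta$ be the average of the $\Delta^j$, so that $\|\bar\Delta\|_\infty=\Vio(\hat h)$. We have $\max_{\lambda\in\mathcal{L}}\langle\lambda-\lambda^*,\bar\Delta\rangle\ge(R'-R)\|\bar\Delta\|_\infty$, and $\E\|\hat\Delta^j-\Delta^j\|_\infty\le C\sqrt{\log(\ell K)/n_0}$. The regret bound for exponential weights then gives
\[
\E\,\frac1T\sum_j\langle\lambda^j-\lambda^*,\Delta^j\rangle\ge\E\Vio(\hat h)-CR'\sqrt{\log(\ell K)}\,\big(T^{-1/2}+n_0^{-1/2}\big).
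\]
Average \eqref{eq:multi} over the rounds and combine the last two displays. Since $R'\le U$ and $\nu e^{-2R'}\le1$, we obtain
\[
\E\big[\Exc(\hat h)+\Vio(\hat h)\big]\le\frac{C\ell Ue^{2R'}}{\nu}\left(\sqrt{\frac{\log(\ell K)}T}+\sqrt{\frac{d+\log(\ell K)}{n_0}}\right).
\]
The theorem follows with $B=C\ell^4e^{8R}/\nu^4$. \qed

\end{document}
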